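# Estimating the Generalization Performance of Unstable Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how unstable a linear or kernel learner may be before its performance can no longer be estimated from its own training set. Uniform stability theory requires that one example moves the weight vector by $o(1)$. It is shown here that $o(\sqrt n)$ is enough. Under this condition a new estimator consistently recovers the contingency table of the returned rule, and with it the error rate, recall, precision, and $F_1$. The guarantee holds for every learner and every distribution, at all but a vanishing fraction of sample sizes, up to a small blur of the decision threshold. No data is held out. The condition is sharp: at order $\sqrt n$ no estimator is consistent, even one tailored to the learner. For support vector machines (SVMs), the result covers every kernel bounded by one and every $C=o(n)$.

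## 1 Introduction

A learner that has trained on all available examples has none left for testing. The $\xi\alpha$-estimators of [Joachims, 2000] address this problem for SVMs by reading a performance estimate off the solution. Their guarantee is one-sided and holds in expectation, and their bias can be large. That paper asks whether the bias can be removed cheaply. It also observes that the classical bound on the variability needs consecutive hypotheses to agree on most inputs, which depends on the task. This raises three questions:

- Can the performance of the returned rule be estimated consistently from its training set, with no assumption on the distribution?
- How much may one example change the rule before this becomes impossible?
- Can it be done without $n$ retraining runs?

Let the inputs lie in the unit ball. Let $\beta$ be the distance by which one example moves the weight vector $w$, and let $\gamma$ be the resolution of the decision threshold. Margin theory gives consistent estimates if $\|w\|/\gamma=o(\sqrt n)$. Uniform stability theory gives them if $\beta/\gamma=o(1)$. A SVM with fixed $C$ need not satisfy either condition. The main result is that, at almost all sample sizes, the right condition is weaker than both:

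$$\beta/\gamma=o(\sqrt n).\tag{1}$$

Under (1), an explicit estimator converges at a polynomial rate (theorem 1). Without (1), no estimator converges in the worst case (theorem 3).

The idea is that consecutive hypotheses need not agree. It is enough to *know how they disagree*. For linear rules this depends only on differences of weight vectors. These differences can be too short to overfit the training inputs, even when the weight vectors themselves overfit completely.

Section 2 fixes the setting, section 3 reviews earlier estimators, and section 4 bounds $\beta$ for SVMs. Section 5 develops the new estimator. Section 6 proves the lower bound and shows that exceptional sample sizes cannot be avoided under (1). It also gives a second estimator that works at every sample size when $\beta/\gamma$ is bounded.

## 2 The Estimation Problem

The examples $(x_1,y_1),(x_2,y_2),\dots$ are i.i.d., with $y_j\in\{-1,+1\}$ and $x_j$ in the unit ball of a separable Hilbert space. This includes normalized document vectors and kernels with $\mathcal K(x,x)\le1$. The sample $S_t$ consists of the first $t$ examples, and $(x,y)$ is an independent test example. All constants hidden in $O(\cdot)$ are absolute.

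### 2.1 Learners

From $S_t$ the learner computes a rule $\mathrm{sign}(w_t\cdot x+b_t)$. It may be randomized and may depend on the order of the examples. Nothing is assumed about $b_t$. Fix a window of sample sizes

$$W=\{n,\dots,n+T-1\},\qquad n\ge2,\quad 1\le T\le n.$$

**Definition 1 (Step Size and Uniform Stability)** *A learner has step size $\beta$ on $W$ if*

$$\frac1T\sum_{t\in W}\mathbb E\|w_{t+1}-w_t\|^2\le\beta^2 .$$

*A deterministic learner is uniformly $\beta$-stable if deleting any example from any sample moves its weight vector by at most $\beta$.*

The second property implies the first.

### 2.2 Performance Measures

Shrinking $w_t$ and $b_t$ makes the steps small without changing the rule. So $\beta$ is meaningful only relative to a scale $\gamma>0$. Let $G$ be an independent standard normal variable with distribution function $\Phi$. The quantity to be estimated is

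$$F_t(c,\theta)=\Pr(y=c,\ w_t\cdot x+\gamma G\le\theta\mid w_t),\qquad c=\pm1,\ \theta\in\mathbb R.\tag{2}$$

The norm $\|\hat F_t-F_t\|_\infty$ is the supremum over $c$ and $\theta$. An estimate $\hat F_t$ may use no labelled example outside $S_t$.

The class probabilities and the values $F_t(c,-b_t)$ determine the contingency table of the rule with its threshold blurred by $\gamma G$. The class probabilities are estimated by class frequencies. If all cells are known within $\epsilon$, the error rate is known within $2\epsilon$. Recall, precision, and $F_1$ are ratios, and each is known within $O(\epsilon/p)$, where $p$ is its true denominator. Varying $\theta$ gives the whole precision-recall curve.

For the rule without blur, every $L>0$ gives

$$F_t(c,\theta-L\gamma)-\Phi(-L)\ \le\ \Pr(y=c,\ w_t\cdot x\le\theta\mid w_t)\ \le\ F_t(c,\theta+L\gamma)+\Phi(-L).\tag{3}$$

So an estimate of $F_t$ always yields bounds in both directions. They are close unless many outputs lie within a few multiples of $\gamma$ from the threshold.

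## 3 Generic Performance Estimators

### 3.1 Training Error

The training error is accurate if $\|w\|/\gamma=o(\sqrt n)$ [Bartlett and Mendelson, 2002]. It is also accurate for uniformly stable learners with $\beta/\gamma=o(1)$ [Bousquet and Elisseeff, 2002][Liu et al., 2017]. The tail bounds in the second case have been sharpened considerably [Feldman and Vondrák, 2019][Bousquet et al., 2020][Nguyen-Cung and Nguyen, 2026]. They retain a term proportional to the stability parameter, so they give no convergence when it is constant.

### 3.2 Hold-Out Testing and Progressive Validation

Holding out $m$ examples estimates the performance of the rule trained on $n-m$ examples. Under (1), this can be far from that of the final rule, even for $m=1$.

Progressive validation tests the $t$-th rule on example $t+1$ [Blum et al., 1999]. It estimates the *average* error of the rules in a window. Unlabelled data can turn such an average into a bound for one rule, at the price of adding the disagreement rate [Kääriäinen, 2005]. These two methods are the closest to the estimator below, which needs no bound on the disagreement.

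### 3.3 Leave-One-Out and Its Approximations

Leave-one-out is accurate if $\Pr(h_n(x)\ne h_{n-1}(x))$ is small [Rogers and Wagner, 1978]. For the role of stability and the limits of cross-validation, see [Kearns and Ron, 1999] and [Nachum et al., 2025]. In high dimension, consistency results for leave-one-out and its single-fit approximations are available for Gaussian inputs [Zou et al., 2024][Bellec, 2025].

Both training error and leave-one-out can fail already at $\beta=2$. Let the labels be fair coins. Let half of the inputs equal a unit vector $e_0$, and let the others be drawn from a very large orthonormal set orthogonal to $e_0$. Take

$$w=\sum_{x_j\ne e_0}y_jx_j+e_0\prod_{x_j=e_0}y_j .$$

The true error is $1/2$. The training error is about $1/4$, and the leave-one-out error is about $1/4$ or $3/4$. A different estimator is therefore needed.

## 4 Support Vector Machines

**Optimization Problem 1 (Soft-Margin SVM)**

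$$V_t=\min_{w,b}\ \tfrac12\|w\|^2+C\sum_{j\le t}\max\{0,\,1-y_j(w\cdot x_j+b)\}.$$

The solution has $w=\sum_j\alpha_jy_jx_j$, where $0\le\alpha_j\le C$ and $\sum_j\alpha_jy_j=0$. The following lemma uses standard convexity arguments. It does not require $b$ to be unique.

**Lemma 1 (Step Size of the SVM)** *The SVM is uniformly $2C$-stable. On a window of length $T=n$ it has step size $2\sqrt C$.*

**Proof** Delete example $k$, and let $\alpha'$ be the new multipliers, with $\alpha'_k=0$. Let $\Delta$ be the old weight vector minus the new one. Let $\delta_j$ be the old output on $x_j$ minus the new one, including offsets. Put $d_j=y_j(\alpha_j-\alpha_j')$, so that $\Delta=\sum_jd_jx_j$ and $\sum_jd_j=0$. The subgradient of the hinge loss is monotone, so $d_j\delta_j\le0$ for $j\ne k$.

Let $a$ be the point of $[\min_j\delta_j,\max_j\delta_j]$ nearest to zero. Subtracting $a$ reverses the sign of no $\delta_j$, and $|\delta_k-a|\le2\|\Delta\|$. Hence

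$$\|\Delta\|^2=\sum_jd_j(\delta_j-a)\le2\alpha_k\|\Delta\|\le2C\|\Delta\|.$$

For the second claim, evaluate the $t$-th objective at the $(t+1)$-th solution. Strong convexity in $w$ gives $V_{t+1}\ge V_t+\frac12\|w_{t+1}-w_t\|^2$. Therefore $\sum_{t\in W}\|w_{t+1}-w_t\|^2\le2V_{2n}\le4Cn$. ∎

## 5 Performance Estimators from Differences of Hypotheses

The new estimator takes the results of progressive validation and transfers them to the current rule. The transfer uses only the differences $w_t-w_s$, so it will be called the $\Delta$-estimator. The proofs use symmetrization, the contraction principle, and the bounded differences inequality, as given in [Boucheron et al., 2013].

### 5.1 The Distribution of the Outputs

The estimator works one frequency at a time. For a class $c$ and $\omega>0$, it tracks

$$r_t=\mathbb E\big[1\{y=c\}\,e^{-i\omega w_t\cdot x}\mid w_t\big].$$

**Definition 2 ($\Delta$-Estimator)** *For each $c$ and $\omega$, cut $W$ into consecutive blocks of length*

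$$m=\min\Big\{T,\ \Big\lceil\big(\sqrt n/(\omega\beta)\big)^{4/5}\Big\rceil\Big\},$$

*where the last block may be shorter. Put*

$$Y_s=1\{y_{s+1}=c\}\,e^{-i\omega w_s\cdot x_{s+1}},\qquad K_{ts}=\frac1n\sum_{j=1}^ne^{-i\omega(w_t-w_s)\cdot x_j},$$

$$\hat r_t=\frac1{\sqrt m}\sum_{s<t}K_{ts}\,(Y_s-\hat r_s),\tag{4}$$

*where $s$ runs over the block containing $t$. With $\Gamma=\gamma n^2$, put*

$$\kappa(\omega)=\frac{e^{-\gamma^2\omega^2/2}-e^{-\Gamma^2\omega^2/2}}{\pi\omega},\qquad H_t(c,\theta)=\frac1{t-n}\sum_{j=n+1}^t1\{y_j=c\}\,\Phi\Big(\frac{\theta-w_n\cdot x_j}\Gamma\Big),$$

*and $H_n=0$. The estimate is*

$$\hat F_t(c,\theta)=H_t(c,\theta)+\int_0^\infty\kappa(\omega)\,\mathrm{Im}\big(e^{i\omega\theta}\hat r_t\big)\,d\omega,\tag{5}$$

*clipped to $[0,1]$.*

The estimate uses only $S_t$ and $w_n,\dots,w_t$. It does not need to know how the learner works.

Why should (4) be accurate for a rule that has not been tested on a single fresh example? The value $r_t$ is a fixed linear functional of the function $e^{-i\omega w_t\cdot x}$. Each time the estimate is wrong, the next example teaches the estimator something about this functional. Since the functional has norm at most one, this cannot happen often.

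The following lemma makes this precise. Recursion (4) is the Widrow-Hoff rule, and the proof adapts its usual analysis [Cesa-Bianchi et al., 1996]. Bounding the number of surprising answers by a potential is also the principle behind [Hardt and Rothblum, 2010]. Inner products are linear in the first argument.

**Lemma 2 (Tracking Bound)** *Let $t$ range over at most $m$ consecutive times of a filtration $(\mathcal F_t)$. Let $u_t$ be $\mathcal F_t$-measurable vectors of norm at most one in a real or complex Hilbert space. Let $Y_t$ be $\mathcal F_{t+1}$-measurable scalars with $|Y_t|\le1$ and $\mathbb E[Y_t\mid\mathcal F_t]=r_t$. Suppose a random variable $D\ge0$ satisfies*

$$\Big|\sum_ta_tr_t\Big|\le\Big\|\sum_ta_tu_t\Big\|+D\sum_t|a_t|\tag{6}$$

*simultaneously for all scalars $a_t$. Then recursion (4) with $K_{ts}=\langle u_t,u_s\rangle$ satisfies*

$$\sum_t\mathbb E|\hat r_t-r_t|^2\le8\sqrt m+4m\,\mathbb ED^2.$$

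**Proof** Put $\eta=m^{-1/2}$, $e_t=r_t-\hat r_t$, and $\nu_t=Y_t-r_t$. Starting from zero, define

$$\psi_{t+1}=\psi_t+\eta\,\overline{(e_t+\nu_t)}\,u_t .$$

Then $\hat r_t=\langle u_t,\psi_t\rangle$, and

$$\|\psi_{t+1}\|^2\le\|\psi_t\|^2+2\eta\,\mathrm{Re}\big(\overline{(e_t+\nu_t)}\,\hat r_t\big)+\eta^2|e_t+\nu_t|^2 .$$

Let $\psi$ be the final vector and let $A=\sum_t\mathbb E|e_t|^2$. Given $\mathcal F_t$, the variable $\nu_t$ has mean zero and second moment at most one. Take expectations, sum over $t$, and substitute $\hat r_t=r_t-e_t$. This gives

$$\mathbb E\|\psi\|^2\le2\,\mathbb E\Big|\sum_t\eta\bar e_tr_t\Big|-2\eta A+\eta^2A+1.\tag{7}$$

Apply (6) with $a_t=\eta\bar e_t$. Here $\sum_ta_tu_t=\psi-\eta\sum_t\bar\nu_tu_t$. The last term is a sum of martingale differences, so its expected norm is at most $\eta\sqrt m=1$. Since $\eta\le1$, (7) becomes

$$\eta A\le\mathbb E\big[2\|\psi\|-\|\psi\|^2\big]+3+2\eta\sum_t\mathbb E\big[D|e_t|\big].$$

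Now use $2z-z^2\le1$ and $2D|e_t|\le\frac12|e_t|^2+2D^2$. The result is $\frac12\eta A\le4+2\eta m\,\mathbb ED^2$, which is the claim. ∎

It remains to verify (6) when the norm is computed on the training inputs. The next lemma does this for short vectors. An inequality of type (6) is the dual form of a dense model statement, as in [Reingold et al., 2008].

**Lemma 3 (Training Inputs Measure Short Differences)** *There is a function $Z\ge0$ of $x_1,\dots,x_n$ with $\mathbb EZ^2\le1$ and the following property. For all $\rho\ge0$, all finite families of vectors with $\|v_s\|\le\rho$, and all complex $a_s$,*

$$\mathbb E_x\Big|\sum_sa_se^{iv_s\cdot x}\Big|\le\frac1n\sum_{j=1}^n\Big|\sum_sa_se^{iv_s\cdot x_j}\Big|+\frac{17(1+\rho)+Z}{\sqrt n}\sum_s|a_s| .$$

**Proof** For an integer $\rho\ge1$, let $Z_\rho$ be the supremum of the expectation minus the average, over all families with $\|v_s\|\le\rho$ and $\sum_s|a_s|\le1$. Every complex number satisfies

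$$|\zeta|=\frac14\int_0^{2\pi}|\mathrm{Re}(e^{i\phi}\zeta)|\,d\phi .$$

So $Z_\rho$ is at most $\pi/2$ times the corresponding supremum over functions $|g|$, with $g$ in the convex hull of the functions $\cos(v\cdot x+\phi)$, $\|v\|\le\rho$.

Let $\varepsilon_j$ be independent random signs. Symmetrize, remove the absolute value by contraction, and pass from the convex hull to its generators. This gives

$$\mathbb EZ_\rho\le\pi\,\mathbb E\sup_{\|v\|\le\rho}\Big|\frac1n\sum_j\varepsilon_je^{iv\cdot x_j}\Big|\le\frac{\pi(1+4\rho)}{\sqrt n}\le\frac{16\rho}{\sqrt n}.$$

The middle step applies contraction to $\cos-1$ and to $\sin$, and uses $\mathbb E\|\sum_j\varepsilon_jx_j\|\le\sqrt n$.

Changing one input changes $Z_\rho$ by at most $1/n$. Hence $\Pr(\sqrt nZ_\rho>17\rho+z)\le e^{-2(\rho+z)^2}$ for $z\ge0$. Put $Z=\sup_\rho(\sqrt nZ_\rho-17\rho)_+$. A union bound gives $\Pr(Z>z)\le e^{-2z^2}$, so $\mathbb EZ^2\le1$. A general radius is rounded up to a positive integer. ∎

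**Theorem 1 (Accuracy of the $\Delta$-Estimator)** *For every distribution and every learner with step size $\beta>0$ on $W$,*

$$\frac1T\sum_{t\in W}\mathbb E\|\hat F_t-F_t\|_\infty=O\left(\Big(\frac\beta{\gamma\sqrt n}\Big)^{1/5}+\frac{\ln n}{T^{1/4}}\right).\tag{8}$$

**Proof** Assume $\beta\le\gamma\sqrt n$, since otherwise the bound is trivial.

*One frequency.* Fix $c$, $\omega$, and a block starting at time $t_0$. Let $\mathcal F_t$ be generated by $S_t$ and the learner's random choices. Put $u_t=(e^{-i\omega w_t\cdot x_j})_{j\le n}$, with inner product $\langle u,u'\rangle=\frac1n\sum_ju_j\bar u'_j$. Then $K_{ts}=\langle u_t,u_s\rangle$ and $\mathbb E[Y_t\mid\mathcal F_t]=r_t$.

Let $\rho$ be the largest value of $\|w_t-w_{t_0}\|$ in the block. The factor $e^{-i\omega w_{t_0}\cdot x}$ has modulus one, however badly $w_{t_0}$ overfits. It can therefore be removed before applying lemma 3 and restored afterwards:

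$$\begin{aligned}\Big|\sum_ta_tr_t\Big|&\le\mathbb E_x\Big|\sum_ta_te^{-i\omega(w_t-w_{t_0})\cdot x}\Big|\\&\le\frac1n\sum_{j=1}^n\Big|\sum_ta_te^{-i\omega w_t\cdot x_j}\Big|+D\sum_t|a_t|,\qquad D=\frac{17(1+\omega\rho)+Z}{\sqrt n}.\end{aligned}$$

By Cauchy-Schwarz, the average over $j$ is at most $\|\sum_ta_tu_t\|$. So (6) holds.

There are at most $2T/m$ blocks. In each, $\rho^2$ is at most $m$ times the sum of the squared steps. Summing lemma 2 over the blocks gives

$$\frac1T\sum_{t\in W}\mathbb E|\hat r_t-r_t|^2=O\Big(\frac1{\sqrt m}+\frac{1+\omega^2\beta^2m^2}n\Big).$$

Put $a=\omega\beta/\sqrt n$. If $a\le1$, the choice of $m$ makes this $O(a^{2/5}+T^{-1/2})$. If $a>1$, then $m=1$ and $\hat r_t=0$, so the error is at most one. In both cases

$$\frac1T\sum_{t\in W}\mathbb E|\hat r_t-r_t|=O\big(a^{1/5}+T^{-1/4}\big).\tag{9}$$

*The coarse part.* Let $F_t^\Gamma$ be (2) with $\Gamma$ in place of $\gamma$. Since $\Phi$ is 1-Lipschitz,

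$$\mathbb E\|F^\Gamma_t-F^\Gamma_n\|_\infty\le\mathbb E\|w_t-w_n\|/\Gamma\le T\beta/\Gamma\le n^{-1/2}.$$

The examples used by $H_t$ are independent of $w_n$. Uniform convergence of empirical distribution functions gives $\mathbb E\|H_t-F_n^\Gamma\|_\infty=O((t-n+1)^{-1/2})$. So the average of $\mathbb E\|H_t-F_t^\Gamma\|_\infty$ over $W$ is $O(T^{-1/2})$.

*Inversion.* The identity

$$\Phi(z/\gamma)-\Phi(z/\Gamma)=\int_0^\infty\kappa(\omega)\sin(\omega z)\,d\omega$$

shows that $F_t=F_t^\Gamma+\int_0^\infty\kappa(\omega)\,\mathrm{Im}(e^{i\omega\theta}r_t)\,d\omega$. Comparison with (5) gives

$$\|\hat F_t-F_t\|_\infty\le\|H_t-F_t^\Gamma\|_\infty+\sum_c\int_0^\infty\kappa(\omega)\,|\hat r_t-r_t|\,d\omega .$$

Finally, $\int\kappa=\pi^{-1}\ln(\Gamma/\gamma)=O(\ln n)$ and $\int\kappa(\omega)\,\omega^{1/5}d\omega=O(\gamma^{-1/5})$. Inserting (9) proves the theorem. ∎

If the right side of (8) is $\epsilon$, the expected error is at most $\sqrt\epsilon$ at all but a fraction $\sqrt\epsilon$ of the sample sizes in $W$. Under (1), windows of length $(\ln n)^5$ already suffice.

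The vector $\psi_t$ has one entry for each of $x_1,\dots,x_n$. These entries correct the training outputs, as the multipliers do in the $\xi\alpha$-estimator, but they are learned from the data. Given the outputs of $w_t$ on the training set, an update costs $O(n)$ operations per frequency. For a given threshold, the integral can be replaced by an average over $q$ frequencies drawn with density proportional to $\kappa$. The mean square of $\hat r_t$ over $W$ is $O(1)$, so this adds an average error of $O(\ln n/\sqrt q)$.

### 5.2 Error Rate, Recall,&nbsp;Precision, and $F_1$ of a SVM

Lemma 1 and theorem 1 give the following result. Section 2.2 translates it into the four performance measures.

**Corollary 1 ($\Delta$-Estimator for SVMs)** *For every distribution, the $\Delta$-estimator of the SVM with $T=n$ and $\beta=2\sqrt C$ has average error*

$$O\big((C/(\gamma^2n))^{1/10}+n^{-1/4}\ln n\big).$$

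*With any $T\le n$ and $\beta=2C$, it has average error $O\big((C/(\gamma\sqrt n))^{1/5}+T^{-1/4}\ln n\big)$.*

For fixed $\gamma$, this covers all $C=o(n)$, whereas the uniform stability bounds require $C=o(1)$. For fixed $C$, any blur with $\gamma\sqrt n\to\infty$ is allowed. In that case one training run and $(\ln n)^5$ incremental updates make both the bias and the variance vanish at almost all sample sizes. In this sense the question of [Joachims, 2000] has a positive answer.

The telescoping argument of lemma 1 also applies to the hard-margin SVM, with $V_t=\frac12\|w_t\|^2$. If the distribution is separable with margin $\delta$, the step size for $T=n$ is $1/(\delta\sqrt n)$. For fixed $\gamma$, estimation therefore succeeds when $\delta\gg1/n$. Margin bounds require $\delta\gg1/\sqrt n$.

### 5.3 Arbitrary Learners with Unlabelled Data

Linearity and condition (1) served only to measure the differences between hypotheses on the training inputs. With independent unlabelled data, neither is needed, and neither is the blur.

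**Theorem 2 (Estimation with Unlabelled Data)** *Let an arbitrary learner return classifiers $h_t$ from $S_t$. Let $x'_1,\dots,x'_N$ be independent unlabelled inputs that it does not see. For each cell $r_t=\Pr(y=c,\ h_t(x)=c'\mid h_t)$ there is an estimate $\hat r_t$, using no labels outside $S_t$, such that*

$$\frac1T\sum_{t\in W}\mathbb E|\hat r_t-r_t|^2=O\Big(\frac1{\sqrt T}+\frac{\ln(2T)}N\Big).$$

**Proof** Put $g_t=1\{h_t=c'\}$. Apply lemma 2 over the reals with $m=T$, $Y_t=1\{y_{t+1}=c\}\,g_t(x_{t+1})$, and $u_t=(g_t(x'_j))_{j\le N}/\sqrt N$. Include the unlabelled inputs in every $\mathcal F_t$. Condition (6) holds with

$$D=\sup_{\sum|a_t|\le1}\Big(\mathbb E_x\Big|\sum_ta_tg_t(x)\Big|-\frac1N\sum_j\Big|\sum_ta_tg_t(x'_j)\Big|\Big).$$

Condition on the classifiers. Symmetrization, contraction, and the maximal inequality for the $2T$ functions $\pm g_t$ bound the mean of $D$ by $2\sqrt{2\ln(2T)/N}$. By bounded differences, its variance is at most $1/N$. ∎

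## 6 Limits of Estimation

This section examines the two main restrictions of theorem 1: condition (1) and the average over sample sizes. The lower bounds apply to every function of the training set. In particular, the estimator may know the learner and run it as often as it likes.

### 6.1 Can the Condition on the Step Size Be Weakened?

It cannot. The proof hides information in the examples by additive secret sharing. Cryptographic devices serve a similar purpose in lower bounds for adaptive data analysis [Hardt and Ullman, 2014].

**Theorem 3 (Necessity of Condition (1))** *There is an absolute constant $c_0>0$ with the following property. For all $n$ and $\beta,\gamma>0$ there is a permutation-invariant, uniformly $\beta$-stable learner such that, for every $T\le n$ and all estimators $\hat F_t$, some distribution gives*

$$\frac1T\sum_{t\in W}\mathbb E\|\hat F_t-F_t\|_\infty\ge c_0\min\Big\{1,\frac{\beta^2}{\gamma^2n}\Big\}.$$

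**Proof** The distribution is drawn at random. All labels are $+1$. The bound will be proved for $F_t(+1,-\gamma)$, the error rate of the blurred rule with offset $b_t=\gamma$.

*Hidden vectors.* Let $d=4n$. Choose a uniformly random orthonormal basis $e^0_1,\dots,e^0_d,e^1_1,\dots,e^1_d$ of $\mathbb R^{2d}$, and let $E$ be the span of the $e^1_l$. For $1\le l<2n$, choose independent fair bits $\sigma_l$ and put $e_l=e_l^{\sigma_l}$. Draw $g_1,\dots,g_M$ independently and uniformly from the unit sphere of $E$, where $M$ is large.

For $A\subseteq\{1,\dots,M\}$ with $1\le|A|<2n$, project $e_{|A|}$ onto the orthogonal complement of

$$\{g_a:a\in A\}\cup\{e_l:l<|A|\},\tag{10}$$

and let $s_A$ be the normalized projection. It is defined almost surely, since (10) has fewer than $d$ vectors and the $g_a$ are in general position in $E$. Each vector in (10) lies in $E$ or in $E^\perp$. Therefore $s_A\in E$ if $\sigma_{|A|}=1$, and $s_A\in E^\perp$ otherwise.

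*The distribution.* Independently for each such $A$, choose shares $p_{A,a}\in(\mathbb R/3\mathbb Z)^{2d}$, $a\in A$, uniformly subject to $\sum_{a\in A}p_{A,a}=s_A$ modulo 3. Any proper subfamily of these shares is uniform and independent of $s_A$.

Example $a$ has input $(g_a/2,\ \mathrm{tag}_a)$. The tag lists the index $a$ and all its shares, scaled by a fixed factor to have norm at most $1/2$. The distribution is uniform on these $M$ examples.

*The learner.* It reads the set $A$ of indices in its sample, adds up their shares for $A$, and returns $w=(\beta s_A/2,\,0)$. If the tags do not yield a unit vector, it returns zero. Its output always has norm at most $\beta/2$, so it is uniformly $\beta$-stable.

*The sample does not reveal $\sigma_{|A|}$.* Fix the sequence of sampled indices, and let $A$ be their set. The sample is a function of the $g_a$ with $a\in A$, the $s_{A'}$ with $\emptyset\ne A'\subseteq A$, and independent noise. For proper subsets $A'$, the vector $s_{A'}$ is determined by the vectors in (10). The law of those vectors does not involve $\sigma_{|A|}$.

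Given all bits, the law of the hidden vectors is invariant under orthogonal maps of $\mathbb R^{2d}$. So, given also the vectors in (10), $s_A$ is uniform on the unit sphere of their orthogonal complement. This holds for both values of $\sigma_{|A|}$. Hence the sample is independent of that bit.

*The error rate does reveal it.* If $\sigma_{|A|}=0$, then $w\cdot x=0$ on all examples, and the error rate is $p_0=\Phi(-1)$. If $\sigma_{|A|}=1$, the law of large numbers, uniformly over the unit sphere of $E$, shows that as $M\to\infty$ the error rate tends to

$$p_1=\mathbb E\,\Phi\big(-1-\beta U/(4\gamma)\big).$$

Here $U$ is one coordinate of a uniform unit vector in $\mathbb R^d$.

The function $q(z)=\frac12[\Phi(-1-z)+\Phi(-1+z)]-\Phi(-1)$ is even and increasing for $z>0$, with $q(0)=0$ and $q''(0)>0$. So $q(z)$ is at least a constant times $\min\{1,z^2\}$. Since $\mathbb EU^2=1/d$ and $\mathbb EU^4\le3/d^2$, the Paley-Zygmund inequality gives $\Pr(U^2\ge1/(2d))\ge1/12$. Thus $p_1-p_0=\mathbb E\,q(\beta U/(4\gamma))$ is at least a constant times $\min\{1,\beta^2/(\gamma^2n)\}$.

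For large $M$, every estimator therefore has expected error at least $(p_1-p_0)/4$ at every $t\in W$, on average over the random distribution. Averaging over $t$ and choosing the worst distribution completes the proof. ∎

Theorems 1 and 3 together show that, on windows of length $n$, consistent estimation for all learners of step size $\beta$ is possible **if and only if** $\beta/\gamma=o(\sqrt n)$. Letting $\gamma\to0$ in theorem 3 also shows that the blur cannot be dropped.

### 6.2 Are There Exceptional Sample Sizes?

There are, well inside the range allowed by (1).

**Theorem 4 (An Exceptional Sample Size)** *For every sufficiently large square $n$ there is a uniformly $O(\gamma n^{1/4})$-stable learner such that every estimator has $\mathbb E\|\hat F_n-F_n\|_\infty\ge c_1$ on some distribution. Here $c_1>0$ is absolute.*

**Proof** Let $n=k^2$. Take $k$ independent copies of the previous construction, with parameters $k$ and $\gamma\sqrt k$ in place of $n$ and $\beta$. Then $p_1-p_0$ is bounded below by a constant. Place the copies in orthogonal spaces and mix them equally. Give each copy an indicator coordinate, equal to $1/2$ on its examples and zero on all others.

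For a set $A$ of examples, let $\tau_j(A)$ be the bit $\sigma_l$ of copy $j$, where $l$ is the number of examples of $A$ in that copy. For $l\notin[1,2k)$, use further independent bits. Choose one more fair bit $\sigma$. For each set $A$ of exactly $n$ examples, add shares of the secret $(\tau_j(A)\oplus\sigma)_{j\le k}$ to the tags.

The learner runs the previous learner in each copy. If it holds exactly $n$ distinct examples, it also decodes the secret. It then puts weight $2L\gamma$ on the indicator of each copy whose secret bit is one, where $L$ is a large constant. A deletion changes the output of one copy by at most $\gamma\sqrt k$, and the indicator weights by at most $2L\gamma\sqrt k$. This proves the stability claim.

As $M\to\infty$, the sample consists of $n$ distinct examples with probability tending to one. By the previous proof, the data of the copies is independent of the bits $\tau_j$. These bits mask $\sigma$ in the secret, so the whole sample is independent of $\sigma$.

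All but an expected fraction $O(1/k)$ of the copies have a count in $[1,2k)$. About half of them have secret bit zero. These have $\tau_j=\sigma$ and error rate $p_\sigma+o(1)$. In the others, the outputs have variance $O(\gamma^2)$ and are shifted by $L\gamma$, so their error rate is $O(L^{-2})$. Hence, for large $k$ and $M$,

$$F_n(+1,-\gamma)=p_\sigma/2+O(L^{-2})+o(1)$$

in probability. For large $L$, the two possible values are a constant apart, and the sample cannot distinguish them. ∎

### 6.3 What Can Be Done at Every Sample Size?

If $\beta/\gamma$ is bounded, uniformly stable learners have no exceptional sizes. The estimator for this case uses the training error in the leading principal directions and hold-out testing in the rest. Its analysis uses the observation of [Liu et al., 2017] that a stable learner stays close to its mean.

**Theorem 5 (Estimation at Every Sample Size)** *There is an estimator, using one additional training run, such that for every uniformly $\beta$-stable learner, every distribution, and every $n\ge16$,*

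$$\mathbb E\|\hat F_n-F_n\|_\infty=O\Big(\frac{1+\beta/\gamma}{\sqrt{\ln\ln n}}\Big).$$

**Proof** Rescale so that $\gamma=1$. Assume that $n$ is large and that $\beta\le\sqrt{\ln\ln n}$. Enlarge the space to infinite dimension if necessary.

*The estimator.* Let $\Sigma=\mathbb E\,x\otimes x$, and let $\hat\Sigma$ be its empirical version on the first $\lfloor n/2\rfloor$ inputs. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\hat\Sigma$ sum to at most one. Put $k_j=\lceil\ln n\rceil^{6^j}$, and let $J$ be the largest index with $k_J\le\sqrt n$. Then $1/J=O(1/\ln\ln n)$. Take the first $k\in\{k_0,\dots,k_{J-1}\}$ with

$$\sum_{k<l\le k^6}\lambda_l\le1/J .$$

Let $\Pi_1$ project onto the first $k$ eigenvectors, $\Pi_2$ onto the following ones up to index $k^6$, and $\Pi_3$ onto the rest. Put $m=k^2\le n^{1/6}$, $\Delta=w_n-w_{n-m}$, and $\tilde w=w_n-\Pi_3\Delta$. The estimate is

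$$\hat F_n(c,\theta)=\frac1m\sum_{j=n-m+1}^n1\{y_j=c\}\,\Phi(\theta-\tilde w\cdot x_j).$$

*Replacing $w_n$ by $\tilde w$.* The Hilbert-Schmidt norm $\zeta$ of $\hat\Sigma-\Sigma$ has $\mathbb E\zeta^2=O(1/n)$. Since $\|\Delta\|\le\beta m$ and $\lambda_{k^6}\le k^{-6}$,

$$\mathbb E_x|\Pi_3\Delta\cdot x|\le\beta m\big(k^{-3}+\sqrt\zeta\big).$$

Let $\tilde F$ be (2) for $\tilde w$. It follows that $\mathbb E\|\tilde F-F_n\|_\infty=O(\beta/\ln n)$. Moreover, $\tau=\mathrm{tr}(\Pi_2\Sigma)\le1/J+k^3\zeta$, so $\mathbb E\tau=O(1/J)$.

*Decomposition.* Condition on the first half of the sample, which fixes $m$, and then on $S_{n-m}$. Write $\tilde w=v+u+z$, where

$$v=w_{n-m}+\Pi_2\mathbb E\Delta,\qquad u=\Pi_1\Delta,\qquad z=\Pi_2(\Delta-\mathbb E\Delta).$$

The vector $v$ is fixed, $\|u\|\le\beta m$, and $\|z\|\le2\beta m$. Replacing one of the last $m$ examples moves $\Delta$ by at most $2\beta$. So the Efron-Stein inequality gives $\mathbb E\|z\|^2\le2\beta^2m$.

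*Discretization.* At a cost of $O(1/m)$, replace $u$ by a point of a $1/m$-net of its $k$-dimensional ball. The net has $e^{O(k\ln m)}$ points.

For $\theta$, take the quantiles of $v\cdot x$ at the levels $1/m,\dots,(m-1)/m$. Let the grid consist of $\pm\infty$ and all multiples of $1/m$ within distance $3\beta m+m$ of a quantile. It has $m^{O(1)}$ points. Between consecutive grid points, $\tilde F$ grows by $O(1/m)$. Indeed, either they are $1/m$ apart, or the blurred output can fall between them only if $|G|\ge m-1$ or $v\cdot x$ lies in an interval free of quantiles. Both $\hat F_n$ and $\tilde F$ are monotone in $\theta$, so it suffices to compare them on the grid.

*Uniform convergence.* Fix a class, a net point, a grid point, and an integer $\rho\le2\beta m+1$. Consider the largest deviation between average and expectation over all $z$ in the range of $\Pi_2$ with $\|z\|\le\rho$. By symmetrization and contraction, its mean is $O((1+\rho\sqrt\tau)/\sqrt m)$. It has bounded differences $1/m$.

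Take a union bound over all these choices, and then set $\rho=\lceil\|z\|\rceil$. This gives, conditionally,

$$\mathbb E\|\hat F_n-\tilde F\|_\infty=O\Big(\sqrt{\frac{k\ln m}m}+\beta\sqrt\tau\Big).$$

Since $m=k^2$, $k\ge\ln n$, and $\mathbb E\tau=O(1/\ln\ln n)$, the theorem follows. ∎

By lemma 1, theorem 5 applies to every SVM with fixed $C$.

## 7 Summary and Conclusions

A learner does not have to be stable in the classical sense for its performance to be estimable from the training set. At almost all sample sizes, it suffices that one example moves the weight vector by $o(\gamma\sqrt n)$, and no larger order is possible. The $\Delta$-estimator attains this limit for every learner and distribution, using only the data and the most recent weight vectors. For SVMs it replaces a one-sided bound in expectation by a consistent estimate of the contingency table. With unlabelled data, the same recursion handles arbitrary classifiers.

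The results are worst-case guarantees, and the estimators have not been tested experimentally. Two theoretical questions remain open. The exponents in theorems 1 and 3 do not match, so the optimal rate below the threshold is unknown. For a sample size fixed in advance, theorems 4 and 5 locate the critical value of $\beta/\gamma$ only between $\sqrt{\ln\ln n}$ and $n^{1/4}$.
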